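# The Complexity of Efficient Global Optimization on a Single Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case lower bounds for noiseless optimization over a ball of a reproducing kernel Hilbert space (RKHS) use a different hard function for each evaluation budget. A user, however, faces one function. For stationary kernels on $[0,1]^d$ with a regularly decaying spectrum, we determine the best rate that an algorithm can achieve on every fixed function. If $T^{\rm wor}$ denotes the worst-case complexity, the optimal order of the number of evaluations is
$$N^d+N^{d-1}\log\log\frac1\epsilon,\qquad N=1+\left(\int_0^\epsilon T^{\rm wor}(\delta)^{-1/d}\,\frac{d\delta}{\delta}\right)^{-1}.$$
A deterministic algorithm attains this order, and no randomized algorithm improves it. For the squared exponential kernel, every function can therefore be optimized at a doubly exponential rate, in every dimension and however degenerate its minimizers are. For the Matérn kernel, we also determine how hard one function can be at all accuracies simultaneously. When $\nu>d/6$, the answer for deterministic algorithms is exactly the metric entropy exponent $d/(\nu+d/2)$, and randomization lowers it to $d/(4\nu)$.

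## 1 Introduction

Efficient global optimization minimizes an expensive black-box function by evaluating it at adaptively chosen points. Since evaluations dominate the cost, its theory asks how many are needed to reach a suboptimality gap $\epsilon$.

Xu, Jiang, Maddalena and Jones [1] bounded this number from below by the metric entropy of the RKHS ball, up to a logarithm. They also showed that non-adaptive search comes close to their bound for common kernels. Their adversarial function, however, is rebuilt for each budget, and their experiments show much faster convergence when the function is held fixed. This suggests a basic question: *how fast can an algorithm converge on every fixed function, and is any single function as hard as the worst-case bound suggests?*

One might expect the worst case to persist, as it does for linear problems. Indeed, the ball contains functions with degenerate minima and with whole manifolds of minimizers, to which the usual local analysis does not apply. We show that, in the class of kernels considered here, the worst case persists only for kernels of finite smoothness. Tab. 1 summarizes the rates.

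| Kernel | Worst case | Every fixed function |
|---|---|---|
| Matérn | $\epsilon^{-d/\nu}$ | $\epsilon^{-d/\nu}$ |
| Spectrum $\exp(-\lvert\xi\rvert^\theta)$, $0<\theta<1$ | $L^{d/\theta}$ | $L^{d/\theta-d}$ |
| Rational quadratic | $L^d$ | $\log L$ |
| Squared exponential (SE) | between $L^{d/2}$ and $L^d$ | $\log L$ |
| General | $T^{\rm wor}$ | $N^d+N^{d-1}\log L$ |

*Table 1. Number of evaluations, with $L=\log(1/\epsilon)$. Each entry of the last column is optimal, with a constant factor that depends on the function.*

Our contributions are as follows.

- We derive a general formula for the optimal rate on fixed functions, with no logarithmic gap and no assumption on the minimizers (Thm. 5.1).
- We show that the formula reduces to $\log\log(1/\epsilon)$ for analytic kernels, so that the dimension affects only the constant (Cor. 5.2).
- For the Matérn kernel, we find the exact exponent that one function can force at all accuracies (Thm. 5.2). The entropy exponent of [1], which is not sharp in the worst case, is sharp here for $\nu\ge d/6$. Randomization improves on it for $\nu>d/6$.

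## 2 Related work

**Worst-case Complexity.** On convex symmetric classes, adaptivity gives deterministic algorithms essentially no advantage [2]. Bull [3] found the Matérn rate $\epsilon^{-d/\nu}$. Lower bounds for general kernels are given in [1] for exact evaluations and in [4] for noisy ones. Krieg [5] bounds the worst-case gain from randomization. In these results the hard instance may depend on the budget.

**Rates for Individual Instances.** For linear problems, Trojan's theorem says that a fixed instance can be essentially as hard as the worst case [6, Ch. 10]. Analogous questions have been studied in learning theory [7, 8] and, recently, in continuous optimization [9]. The closest precedent known to us concerns zero finding in one variable. Sikorski and Trojan [10] showed that bisection is asymptotically nearly optimal for $C^\infty$ functions when zeros of infinite multiplicity are allowed. Points of infinite degeneracy are the obstacle in our problem too, and we compute their cost in any dimension.

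**Fast Convergence under Additional Assumptions.** Exponential or nearly exponential rates are known under quadratic growth at the optimum, or when the near-optimality dimension is zero [11, 12, 13]. We impose no such condition. The beam search used for Thm. 5.2 is a variant of the hierarchical methods in [12, 13].

**Techniques.** Lem. 5.2 adapts deflation from numerical algebraic geometry [14, 15] and a desingularization argument of Wilkie [16]. Lem. 5.3 uses Bang's proof of the Denjoy–Carleman theorem [17], and Lem. 5.4 uses the classical construction of cutoffs by convolution [18, Sec. 1.3]. Lem. D.2 follows the idea behind the order bounds for root finding in [19].

## 3 Problem Statement

Let $\mathcal H$ be the RKHS of a kernel $k$ on $\mathbb R^d$, and let $S=\{f:\|f\|_{\mathcal H}\le R\}$. We minimize $f\in S$ over $\mathcal X=[0,1]^d$ from exact evaluations, and write $f^*=\min_{\mathcal X}f$.

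**Assumption 3.1.** $k(x,y)=\int e^{i\xi\cdot(x-y)}s(\xi)\,d\xi$, where $s$ is even, integrable and bounded away from zero on compact sets. For some positive nondecreasing function $\nu$,
$$s(\xi)\asymp|\xi|^{-d}e^{-2w(|\xi|)}\quad(|\xi|\ge1),\qquad w(r)=\int_1^r\nu(t)\,\frac{dt}t .$$

The number $\nu(t)$ is the smoothness of the kernel at frequency $t$. For the Matérn kernel it is the usual constant $\nu$.

**Assumption 3.2.** One of the following holds, where $c>0$ is a constant.

- (F) $\nu$ is bounded.
- (G) $\nu(t)/t$ is nonincreasing and $c\log t\le\nu(t)\le t$.
- (A) $\nu(t)\ge ct$.

Only large $t$ matter, because changing $\nu$ on a bounded interval changes $w$ by a bounded amount. Case (F) contains the Matérn kernels, (G) the spectra $\exp(-|\xi|^\theta)$ with $0<\theta<1$, and (A) the SE and rational quadratic kernels.

An algorithm chooses $x_t\in\mathcal X$ as a measurable function of the earlier evaluations and, if it is randomized, of a random seed.

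**Definition 3.1 (Simple regret and cost).** The simple regret is $r_{(t)}=\min_{\tau\le t}f(x_\tau)-f^*$. The cost on $f$ is $T_f(\epsilon)=\min\{t:r_{(t)}\le\epsilon\}$. The worst-case complexity $T^{\rm wor}(\epsilon)$ is the infimum of $\sup_{f\in S}T_f(\epsilon)$ over deterministic algorithms.

**Definition 3.2 (Attainable rate).** A positive function $\Phi$ is *attainable* if there is an algorithm such that, for each $f\in S$, with positive probability $T_f(\epsilon)=O(\Phi(\epsilon))$ as $\epsilon\to0$. The implied constant may depend on $f$ and on the seed.

## 4 Preliminary

Throughout, $\epsilon$ is small and $L=\log(1/\epsilon)$. Constants $c,C$ may change from line to line and never depend on $\epsilon$. We write $x^{(i)}$ for a coordinate of $x$, and $\|g\|_{C^n}$ for the maximum of $|\partial^\gamma g|$ over $\mathcal X$ and $|\gamma|\le n$. For a polynomial $P$, $|P|_1$ is the sum of the moduli of its coefficients. A function is *flat* at a point if it vanishes there together with all its derivatives.

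**Definition 4.1.** With the convention $1/\infty=0$, let
$$h(\epsilon)=\int_0^\epsilon T^{\rm wor}(\delta)^{-1/d}\frac{d\delta}\delta,\qquad N(\epsilon)=1+\frac1{h(\epsilon)},\qquad \Psi(\epsilon)=N^d+N^{d-1}\log L .$$

Define $\omega=\omega(\epsilon)$ by $w(\omega)=L$, and let $I(r)=\int_r^\infty\nu(t)t^{-2}dt$. Since $\nu$ is nondecreasing, for $A\ge1$ we have
$$w(Ar)\ge w(r)+\nu(r)\log A,\qquad I(r)/A\le I(Ar)\le I(r),\qquad I(r)\ge\nu(r)/r. \tag{1}$$
Hence changing $\epsilon$ by a constant factor changes $\omega$ and $I(\omega)$ by at most constant factors.

The space $\mathcal H$ consists of the real functions $f(x)=\int\hat f(\xi)e^{i\xi\cdot x}d\xi$ with $\|f\|_{\mathcal H}^2=\int|\hat f|^2/s<\infty$. To place polynomials in $\mathcal H$, we use the windows
$$\phi_n(x)=\prod_{i=1}^d\operatorname{sinc}(x^{(i)}/m)^m,\qquad m=2n+1,$$
where $\operatorname{sinc}y=\sin y/y$. Their spectra lie in $[-1,1]^d$. Since $\operatorname{sinc}y\ge1-y^2/6$ and $|y^j\operatorname{sinc}^my|\le|\operatorname{sinc}y|$ for $j<m$,
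$$\phi_n\ge(5/6)^d\ \text{ on }\mathcal X,\qquad \|x^\gamma\phi_n\|_{\mathcal H}\le Cm^{2n+d/2}\ \text{ for }|\gamma|\le2n. \tag{2}$$

We also need a standard fact about Denjoy–Carleman classes.

**Proposition 4.1** ([20], [21, Sec. 4])**.** *Suppose that $M_0=1\le M_1$, that $M_p/p!$ is log-convex, and that $M_p\le C^pM_{p-1}$. Consider the smooth functions that locally satisfy $|\partial^\gamma g|\le K^{|\gamma|+1}M_{|\gamma|}$ for some $K$ and all $\gamma$. This class contains the polynomials and is closed under sums, products, differentiation and composition. The implicit function theorem holds within it.*

## 5 Main Results

The upper bound rests on a structural fact. Through every minimizer passes a manifold that Newton's method can locate, and along which $f-f^*$ is flat. Flatness forces $f-f^*\le\epsilon$ over a distance of order $1/N$, which can be far larger than the worst-case grid spacing. The lower bound nests hard instances, each inside the set of minimizers of the previous one. We prove Lem. 5.2 and Thm. 5.1 here, and the other lemmas and Thm. 5.2 in the Appendix.

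We first relate $h$ to the spectrum.

**Lemma 5.1.** *We have $c\max\{\omega^d,L/\log L\}\le T^{\rm wor}(\epsilon)\le C(\omega+L)^d$. Either $h$ and $I$ are both infinite, or both are finite and $h(\epsilon)\asymp I(\omega)$.*

The next lemma constructs the manifold.

**Lemma 5.2.** *Let $f$ be smooth near $x^*\in\mathbb R^{d'}$, with $\nabla f(x^*)=0$. There are $m\in\{0,\dots,d'\}$, a splitting of the coordinates $x=(y,z)\in\mathbb R^{d'-m}\times\mathbb R^m$, and a map $g=(g_1,\dots,g_m)$ such that:*

1. *each $g_i$ is a polynomial with integer coefficients in finitely many partial derivatives of $f$;*
2. *$g(x^*)=0$ and $\det\partial_zg(x^*)\ne0$;*
3. *if $z=\zeta(y)$ is the local solution of $g=0$, then $G(y)=f(y,\zeta(y))-f(x^*)$ is flat at $y^*$.*

*Proof.* Let $\mathcal R$ be the ring of integer polynomials in the partial derivatives of $f$, and let $\mathcal R_0=\{u\in\mathcal R:u(x^*)=0\}$. Choose $g_1,\dots,g_m\in\mathcal R_0$ with linearly independent gradients at $x^*$, with $m$ as large as possible. Split the coordinates so that $\Delta=\det\partial_zg$ is nonzero at $x^*$, with $\Delta=1$ if $m=0$.

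For $u\in\mathcal R$, set $\tilde u(y)=u(y,\zeta(y))$ and
$$V_ju=\det\begin{pmatrix}\partial_zg&\partial_{y_j}g\\ \partial_zu&\partial_{y_j}u\end{pmatrix}\in\mathcal R .$$
The Schur complement formula gives $\partial_{y_j}\tilde u=\widetilde{V_ju}/\tilde\Delta$. If $u\in\mathcal R_0$, then $V_ju\in\mathcal R_0$, since otherwise $u$ could be added to $g_1,\dots,g_m$.

Consequently, if $\tilde u$ vanishes to order $q$ at $y^*$ for all $u\in\mathcal R_0$, then it vanishes to order $q+1$ for all $u\in\mathcal R_0$. All these functions are therefore flat. The first derivatives of $f$ belong to $\mathcal R_0$, so $G$ is flat by the chain rule. ∎

**Lemma 5.3.** *Assume (G) or (A), and apply Lem. 5.2 to the restriction of some $f\in\mathcal H$ to a face of $\mathcal X$. There is $c>0$, depending on $f$, such that for all small $\epsilon$ we have $|G(y)|\le\epsilon$ whenever $|y-y^*|\le c/N(\epsilon)$.*

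Conversely, a dip with a flat bottom can be hidden at this scale.

**Lemma 5.4.** *Suppose that $h<\infty$, and fix $\kappa>0$. For all small $\epsilon$ there are $a\asymp1/N(\epsilon)$ and a function $0\le\psi\le1$ that equals $1$ on $[-a,a]^d$, vanishes outside $(-3a,3a)^d$, and satisfies*
$$\|x^\gamma\psi(\cdot-z)\|_{\mathcal H}\le\gamma!\,\kappa/\epsilon\qquad\text{for all }\gamma\text{ and all }z\in\mathcal X.$$
*Under (G), also $\|\psi(\cdot-z)\|_{C^n}\le\exp(Cn\sqrt L+Cn^2)$ for all $n$.*

The two terms of $\Psi$ come from two kinds of sets of minimizers.

**Definition 5.1 (Plateau and valley).** An open cube $Q\subset\mathcal X$ is a *plateau* of $f$ if $f=f^*$ on $Q$. It is a *valley* if $f-f^*=F^2U$ on $Q$, where $F$ and $U$ are polynomials, $U>0$ on $Q$, and $F$ has a zero in $Q$ at which $\nabla F\ne0$.

A plateau offers about $N^d$ places to hide a dip. A valley offers only about $N^{d-1}$, but at each of them it takes about $\log L$ evaluations to reach the valley floor.

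**Lemma 5.5.** *Suppose that $h<\infty$. Fix an algorithm, $f\in\mathcal H$, $\kappa>0$, a sequence $\epsilon_j\to0$ and positive integers $n_j=o(\Psi(\epsilon_j))$. Assume that either*

- *$Q$ is a plateau of $f$, and $N\ge\log L$ along $(\epsilon_j)$; or*
- *$Q$ is a valley of $f$, and $N\le\log L$ along $(\epsilon_j)$.*

*Then for every large $j$ there is $f'\in\mathcal H$, equal to $f$ outside $Q$, with*
$$\|f'-f\|_{\mathcal H}\le\kappa,\qquad (f')^*\le f^*,\qquad \Pr\big(T_{f'}(\epsilon_j)>n_j\big)\ge1-\kappa .$$
*Moreover, $f'$ has a plateau, respectively a valley, $Q'\subset Q$ on which $f'\le(f')^*+\epsilon_j$.*

When $h=\infty$, cutoffs are not available, and we use a Gaussian series instead.

**Lemma 5.6.** *Suppose that $h=\infty$. For every algorithm there is $f\in S$ such that, almost surely, $r_{(t)}\ge\exp(-4^t)$ for all large $t$.*

We can now state the main result.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold.*

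1. *There is a deterministic algorithm with $T_f(\epsilon)=O(\Psi(\epsilon))$ for every $f\in S$.*
2. *Let $\epsilon_j\to0$, and let $n_j=o(\Psi(\epsilon_j))$ be positive integers. For every randomized algorithm there is $f\in S$ such that, almost surely, $T_f(\epsilon_j)>n_j$ for infinitely many $j$.*

*Consequently, $\Phi$ is attainable if and only if $\Psi=O(\Phi)$.*

We first sketch the algorithm. It lays a grid with about $N$ points per side on the manifold of Lem. 5.2, and reaches each grid point by $O(\log L)$ Newton steps. The equations of the manifold are unknown, but they belong to a countable list. Trying all entries in parallel costs only a factor that depends on $f$.

**Proof of Thm. 5.1.** *Part 1.* The function $\Psi$ is continuous and increases to infinity as $\epsilon$ decreases. Suppose that a procedure, given any small $\epsilon$, reaches regret $\epsilon$ on $f$ with $O(\Psi(\epsilon))$ evaluations. Run it successively at the accuracies where $\Psi=2^j$. Summing a geometric series gives an algorithm with $T_f=O(\Psi)$.

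Under (F) we have $I(r)\asymp1/r$ and $L=O(\log\omega)$. Lem. 5.1 then gives $\Psi\asymp\omega^d\asymp T^{\rm wor}$, so a worst-case optimal procedure suffices.

Assume (G) or (A). A minimizer $x^*$ lies in the relative interior of a face of $\mathcal X$, of some dimension $d'\le d$. If $d'=0$, it suffices to evaluate that vertex. Otherwise, apply Lem. 5.2 on this face.

Let $y$ be near $y^*$, and let $|z-\zeta(y)|\le\eta$ with $\eta$ small. Replace the derivatives of $f$ that occur in $g$ and $\partial_zg$ by forward differences of mesh $\eta^2$. This uses a bounded number of evaluations, all in the face, and causes errors $O(\eta^2)$. The resulting Newton step in $z$ therefore gives a point $z'$ with
$$|z'-\zeta(y)|\le C\eta^2\le\eta^{3/2},$$
uniformly in $y$, provided that $\eta\le\eta_0$ for a suitable rational $\eta_0\le1/2$.

Choose a rational box $Y$ around $y^*$ and a rational point $z_0$ with $|z_0-\zeta(y)|\le\eta_0$ on $Y$. For an integer $D$, consider the following procedure.

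1. Place a uniform grid with $\lceil DN(\epsilon)\rceil$ points per side on $Y$.
2. For each grid point $y$, take $\lceil D\log L\rceil$ Newton steps from $z_0$, with $\eta_{l+1}=\eta_l^{3/2}$. Skip this if $m=0$.
3. Evaluate $f$ at each resulting point.

For large $D$, each final point is within $\epsilon^2$ of $(y,\zeta(y))$. By Lem. 5.3, some grid point has $G(y)\le\epsilon/2$. The regret is thus at most $\epsilon$ for small $\epsilon$. The cost is $O(N^d)$ if $m=0$ and $O(N^{d-1}\log L)$ if $m\ge1$.

The procedure is specified by the face, the splitting, the integer polynomials, and $Y,z_0,\eta_0,D$. There are countably many such specifications, and each gives an algorithm as in the first paragraph. An algorithm that meets an impossible instruction evaluates the origin from then on. Enumerate these algorithms, and give the $i$th one the time steps $2^{i-1}(2l-1)$, $l\ge1$. The combined algorithm has $T_f=O(\Psi)$ for every $f\in S$.

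*Part 2.* If $h=\infty$, then $\Psi\asymp\log L$, and Lem. 5.6 gives $T_f(\epsilon)\ge\log_4L$ for all small $\epsilon$.

Suppose that $h<\infty$. Pass to a subsequence along which either $N\ge\log L$ or $N\le\log L$. In the first case, start from $f_0=0$, which has a plateau. In the second, start from $f_0=c\chi(x)(x^{(1)}-\frac12)^2$, where $\chi$ is a bump from Lem. 5.4 placed at the centre of $\mathcal X$. This function has a valley, and its norm is at most $R/2$ for small $c$.

Apply Lem. 5.5 repeatedly, with $\kappa_l=2^{-l-1}\min\{1,R\}$. This gives functions $f_l$, nested cubes $Q_l$ and increasing indices $j_l$. The limit $f=\lim f_l$ lies in $S$, equals $f_l$ outside $Q_l$, and satisfies $f^*\le f_l^*$.

On the event $T_{f_l}(\epsilon_{j_l})>n_{j_l}$, none of the first $n_{j_l}$ queries lies in $Q_l$. The runs on $f_l$ and $f$ then coincide for these steps, so $T_f(\epsilon_{j_l})>n_{j_l}$. By the Borel–Cantelli lemma, this happens for all large $l$ almost surely.

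Finally, suppose that $\Phi/\Psi\to0$ along some sequence $\epsilon_j\to0$. Part 2 with $n_j=\lceil\sqrt{\Phi(\epsilon_j)\Psi(\epsilon_j)}\rceil$ shows that $\Phi$ is not attainable. ∎

**Example 5.1.** For $s(\xi)=\exp(-|\xi|^\theta)$ with $0<\theta<1$, we have $T^{\rm wor}\asymp L^{d/\theta}$ and $h\asymp L^{1-1/\theta}$. Hence $\Psi\asymp L^{d/\theta-d}$.

For $s(\xi)=\exp(-|\xi|/\log^b(e+|\xi|))$ with $b>0$, we have $T^{\rm wor}\asymp(L\log^bL)^d$ and
$$\Psi\asymp\begin{cases}\log L,& b\le1,\\ (\log L)^{1+(b-1)(d-1)},&1<b\le2,\\ (\log L)^{(b-1)d},& b>2.\end{cases}$$
Thus both terms of $\Psi$ are needed.

### 5.1 Comparison with worst-case bounds for commonly used kernels

**Corollary 5.1.** *Under (F), $\Psi\asymp T^{\rm wor}$. Under (G) or (A), $\Psi=o(T^{\rm wor})$.*

*Proof.* Case (F) was treated above. Under (G), $L\le\omega$, and (1) gives $N\le1+C\omega/\nu(\omega)=o(\omega)$, so $\Psi=o(\omega^d)$. Under (A), $I=\infty$, so $\Psi\asymp\log L=o(L/\log L)$. Now apply Lem. 5.1. ∎

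#### 5.1.1 Squared Exponential kernel

For this kernel, [1] proves a worst-case lower bound of order $L^{d/2-1}$. On fixed functions, the dimension disappears from the rate.

**Corollary 5.2.** *Let $k$ be the SE or rational quadratic kernel, or any kernel satisfying Assumptions 3.1 and 3.2 with $I=\infty$. There is a deterministic algorithm, independent of $k$ and $R$, such that for every $f\in S$ there is $c_f>0$ with*
$$r_{(t)}\le\exp(-e^{c_ft})\qquad\text{for all large }t.$$
*For every randomized algorithm, some $f\in S$ almost surely has $r_{(t)}\ge\exp(-4^t)$ for all large $t$.*

*Proof.* Here $N=1$, and the algorithm of Thm. 5.1 depends on $k$ and $R$ only through $N$. The lower bound is Lem. 5.6. ∎

#### 5.1.2 Matérn kernel

By Thm. 5.1, one Matérn function can force nearly $\epsilon^{-d/\nu}$ evaluations along a sequence of accuracies. It cannot do so at all accuracies. Define
$$p_{\rm det}=\max\left\{\frac d{\nu+d/2},\ \frac d{4\nu}\right\},\qquad p_{\rm ran}=\frac d{4\nu},\qquad p(f)=\liminf_{\epsilon\to0}\frac{\log T_f(\epsilon)}{\log(1/\epsilon)} .$$

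**Theorem 5.2.** *Let $k$ be the Matérn kernel with parameter $\nu>0$.*

1. *Every deterministic algorithm has $p(f)\ge p_{\rm det}$ for some $f\in S$. Some deterministic algorithm has $p(f)\le p_{\rm det}$ for all $f\in S$.*
2. *Both statements hold almost surely for randomized algorithms, with $p_{\rm ran}$ in place of $p_{\rm det}$.*

For $\nu\ge d/6$, $p_{\rm det}$ is the exponent that [1] derives from metric entropy. That paper also conjectures that randomness improves worst-case performance. Thm. 5.2 establishes such an improvement for the criterion $p(f)$ exactly when $\nu>d/6$.

### 5.2 Discussions and limitations

#### 5.2.1 The role of the assumptions

Metric entropy alone gives no lower bound on fixed functions. Let $k(x,y)=\sum_j\lambda_j^2\psi_j(x)\psi_j(y)$, where the $\psi_j$ are disjointly supported bumps of height one and $\lambda_j\to0$ slowly. The entropy can grow arbitrarily fast. Yet each $f\in S$ is minimized at one of the peaks or at a common zero of the bumps, so enumerating these points finds a minimizer in finite time.

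Some structure is therefore necessary. Our Assumption 3.2 leaves out irregular spectra, including those for which $\nu$ is unbounded but grows more slowly than $\log t$.

#### 5.2.2 Constants and precision

The results are asymptotic and use exact evaluations, as in [1]. The constants in Thm. 5.1 can be very large. By Cor. 5.1, under (G) or (A) the bound cannot be made uniform over $S$. The algorithm identifies the optimal rate and is not proposed as a practical method.

## 6 Conclusions

We determined the optimal rate of noiseless global optimization on fixed functions, and expressed it through an integral of the worst-case complexity. It ranges from the worst-case rate for Matérn kernels to doubly exponential convergence for analytic kernels. We also found the exact Matérn exponents that one function can force at all accuracies. It remains open whether an acquisition-based algorithm attains $\Psi$, and whether Assumption 3.2 can be removed.

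## Appendix

### A Proof of Lemma 5.1

*Upper bound.* Split $f\in S$ at frequency $\omega$. The high-frequency part is bounded by $R(\int_{|\xi|>\omega}s)^{1/2}\le C\epsilon$, by (1). On $\mathcal X$, the low-frequency part differs from its Taylor polynomial of degree $n-1$ by at most $C(\sqrt d\,\omega)^n/n!$. This is at most $C\epsilon$ for $n=\lceil e^2\sqrt d\,\omega+L\rceil$.

Evaluate $f$ on the tensor grid with nodes $(1+\cos(j\pi/2n))/2$, $0\le j\le2n$. By Bernstein's inequality, the maximum modulus on $\mathcal X$ of a polynomial of degree at most $n$ is at most $(1-\pi/4)^{-d}$ times its maximum modulus on this grid. A best uniform fit on the grid is therefore within $C\epsilon$ of $f$ on $\mathcal X$. Evaluating its minimizer gives regret $C\epsilon$, and (1) absorbs the constant.

*Lower bounds.* As in [1], run the algorithm on the zero function and find a function that vanishes at its queries.

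The real $1$-periodic trigonometric polynomials of degree at most $q$ in each variable form a space of dimension $D=(2q+1)^d$. Take $q\asymp\omega$ with $\sqrt d(2\pi q+1)\le\omega$. Those vanishing at the first $\lfloor D/2\rfloor$ queries have an $L^2(\mathcal X)$-orthonormal basis $(P_i)$ with $\int_{\mathcal X}\sum_iP_i^2\ge D/2$. Hence some unit vector $P$ of this subspace has $\min_{\mathcal X}P\le-\sqrt{D/2}$.

The function $\phi_0P$ has bounded $L^2(\mathbb R^d)$ norm and spectrum in $|\xi|\le\omega$. Thus $\|\phi_0P\|_{\mathcal H}\le C\omega^{d/2}/\epsilon$. After normalization its minimum is at most $-c\epsilon$, and (1) gives $T^{\rm wor}\ge c\omega^d$.

Similarly, $\phi_n(x)\prod_{t\le n}(x^{(1)}-x_t^{(1)})$ vanishes at the first $n$ queries. By Chebyshev's bound for monic polynomials, its maximum modulus on $\mathcal X$ is at least $c4^{-n}$. By (2), its norm is at most $(Cn)^{Cn}$. This gives $T^{\rm wor}\ge cL/\log L$.

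*The integral.* A substitution gives $I(\omega)=\int_L^\infty dl/w^{-1}(l)$. If $\int^\infty dl/(w^{-1}(l)+l)$ diverges, then $h$ and $I$ are both infinite. If it converges, its decreasing integrand is $o(1/l)$. Then $L=o(\omega)$, so $T^{\rm wor}\asymp\omega^d$ and $h\asymp I(\omega)<\infty$. ∎

### B Proof of Lemma 5.3

Under (A), replace $\nu$ by $ct$ with $c\le1$. This function satisfies (G), still has $I=\infty$, and preserves the upper bound on $s$, which is the only bound on $s$ used below. We may therefore assume (G). Then $\nu$ is continuous and unbounded.

*Derivative bounds.* Let $\mu_p=\min\{t\ge1:\nu(t)=p\}$ and $M_p=\mu_1\cdots\mu_p$. By (G), $\mu_p/p$ is nondecreasing and $p\le\mu_p\le e^{p/c}$, so Prop. 4.1 applies. Moreover,
$$\max_p\log\frac{r^p}{M_p}=\int_1^r\lfloor\nu(t)\rfloor\frac{dt}t\in[w(r)-\log r,\ w(r)], \tag{3}$$
and the maximum is attained at $p=\lfloor\nu(r)\rfloor$.

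In particular, $e^{-w(r)}\le M_{p+1}r^{-p-1}$ for every $p$. For $|\gamma|=p$, the Cauchy–Schwarz inequality gives
$$|\partial^\gamma f|\le\|f\|_{\mathcal H}\Big(\int|\xi|^{2p}s\Big)^{1/2}\le CM_{p+1}\le C^{p+1}M_p .$$
So $f$, and hence $g$, $\zeta$ and $G$, belong to the class of Prop. 4.1. There are thus $C_0,t_0>0$ such that, for every unit vector $v$, the function $u(t)=G(y^*+tv/C_0)/C_0$ satisfies $|u^{(q)}|\le M_q$ on $[0,t_0]$ for all $q$.

*Growth from a flat point.* Fix $r\ge\mu_1$ and let $p=\lfloor\nu(r)\rfloor$. Put
$$\rho_q=\max\{r,\mu_q\},\qquad M'_q=M_pr^{-p}\rho_1\cdots\rho_q,\qquad B(t)=\max_{q\ge0}\frac{|u^{(q)}(t)|}{e^qM'_q}.$$
Then $M'_q=M_q$ for $q\ge p$, and $M'_0\le re^{-w(r)}$ by (3). The terms with $q\ge p$ are at most $e^{-q}$, so $B$ is continuous. Flatness gives $B(0)=0$.

Let $q\ge1$. Where $B>e^{-q}$, the maximum is attained at an index $j<\max\{p,q\}$. The $j$th term changes at rate at most $e\rho_{j+1}B\le e\rho_qB$. Therefore $B$ needs time at least $1/(e\rho_q)$ to rise from $e^{-q}$ to $e^{1-q}$. Since
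$$\sum_{q\ge1}\frac1{\rho_q}=\int_r^\infty\frac{\lfloor\nu(t)\rfloor}{t^2}\,dt\ge\frac{I(r)}2,$$
we obtain $B(t)\le1$, and so $|u(t)|\le re^{-w(r)}$, for $t\le\min\{t_0,I(r)/(2e)\}$.

Take $r=A\omega$ with $A=e^{2/c}$, where $c$ is the constant in (G). By (1), $re^{-w(r)}\le A\epsilon/\omega\le\epsilon/C_0$ for small $\epsilon$, and $I(r)\ge I(\omega)/A$. Lem. 5.1 completes the proof. ∎

### C Proof of Lemma 5.4

Since $I<\infty$, either (F) or (G) holds. Let $r=\omega/A$, with a constant $A$ chosen below, and let $\bar\nu=\lfloor\nu\rfloor+d+2$. For each integer $q\ge1$ for which the following set is nonempty, put
$$\rho_q=\inf\{t\ge r:\bar\nu(t)\ge q\},\qquad a_q=2\sqrt d/\rho_q .$$
Then $a=\sum_qa_q=2\sqrt d\int_r^\infty\bar\nu(t)t^{-2}dt\asymp I(r)\asymp1/N$. For small $\epsilon$ we have $a\le1$ and $r\ge2\sqrt d$.

Let $\vartheta$ be the convolution of the indicator of $[-2a,2a]$ with the uniform probability densities on all the intervals $[-a_q,a_q]$. Set $\psi(x)=\prod_i\vartheta(x^{(i)})$. It has the required range, plateau and support.

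Let $\xi$ be real, and let $\zeta\in\mathbb C^d$ satisfy $|\zeta_i-\xi_i|\le1$ for all $i$. The Fourier transform of $\psi(\cdot-z)$ at $\zeta$ has modulus at most $Ca^d$. If $|\xi|\ge r$, then some $|\zeta_i|$ is at least $|\xi|/(2\sqrt d)$, and the bound improves to
$$Ca^d\prod_q\min\Big\{1,\frac{\rho_q}{|\xi|}\Big\}=Ca^d\exp\Big(-\int_r^{|\xi|}\bar\nu(t)\frac{dt}t\Big)\le Ca^de^{w(r)-w(|\xi|)}\Big(\frac r{|\xi|}\Big)^{d+1}.$$
By Cauchy's estimate, the derivative of order $\gamma$ at $\xi$ obeys the same bounds multiplied by $\gamma!$. Integrating its square against $1/s$ and using (1),
$$\|x^\gamma\psi(\cdot-z)\|_{\mathcal H}\le C\gamma!\,(ar)^de^{w(r)}\le C\gamma!\,(ar)^dA^{-\nu(r)}/\epsilon ,$$
with $C$ independent of $A$. Under (F), $ar$ is bounded independently of $A$. Under (G), $(ar)^dA^{-\nu(r)}\le r^{d-c\log A}$. In either case, a large $A$ gives the claimed norm bound.

Finally, $|\vartheta^{(j)}|\le\prod_{q\le j}a_q^{-1}\le\rho_j^j$. Under (G) we have $\rho_j\le\max\{\omega,e^{j/c}\}$ and $L\ge\frac c2\log^2\omega$, which gives the $C^n$ bound. ∎

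### D Two auxiliary lemmas

A *Gaussian polynomial of degree $2n$* is $v=\sum_{|\gamma|\le2n}Z_\gamma x^\gamma$, with independent standard normal coefficients.

**Lemma D.1.** *Let a deterministic rule choose $x_1,\dots,x_n\in\mathcal X$ adaptively from the values of such a $v$.*

1. *Let $t\le n$. Suppose that a number $b$, a linear functional $\ell$, and a nonzero polynomial $P$ of degree at most $2n$ vanishing at $x_1,\dots,x_{t-1}$ are determined by the first $t-1$ values. Then, for all $\eta>0$,*
$$\Pr\big(|b+\ell(v)|<\eta|\ell(P)|/|P|_1\big)\le\eta.$$
2. *Replacing $v$ by $v+\sigma$, for a fixed $\sigma\in C^n$, changes the law of $(x_1,\dots,x_n)$ by at most $e^{2d}\|\sigma\|_{C^n}$ in total variation.*

*Proof.* Identify polynomials with their coefficient vectors. Apply Gram–Schmidt to the vectors $(x_t^\gamma)_\gamma$, skipping repeated points, to obtain $e_1,e_2,\dots$. The observations are equivalent to the numbers $\langle v,e_i\rangle$. By induction, given the past, the component of $v$ orthogonal to the earlier $e_i$ is standard Gaussian.

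In part 1, $P$ lies in this orthogonal complement. So $\ell(v)$ is conditionally Gaussian with standard deviation at least $|\ell(P)|/|P|_1$, and the bound follows.

For part 2, we use the Kergin interpolant in Micchelli's form [22]:
$$P(x)=\sum_{j=0}^{n-1}\int_{\Sigma_j}D^j\sigma\Big(\sum_{i=1}^{j+1}\lambda_ix_i\Big)[x-x_1,\dots,x-x_j]\,d\lambda ,$$
where $\Sigma_j$ is the simplex of convex weights, with volume $1/j!$. It equals $\sigma$ at $x_1,\dots,x_n$, and
$$|P|_1\le\|\sigma\|_{C^n}\sum_j(2d)^j/j!\le e^{2d}\|\sigma\|_{C^n}.$$
Adding $\sigma$ shifts the $i$th normalized observation by $\langle P,e_i\rangle$. This shift is a combination of values of $\sigma$ at the points queried so far, so it is determined by the past. By the chain rule, the Kullback–Leibler divergence between the two transcripts is $\frac12\mathbb E\sum_i\langle P,e_i\rangle^2\le\frac12e^{4d}\|\sigma\|_{C^n}^2$. Pinsker's inequality finishes the proof. ∎

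**Lemma D.2.** *Let $F$ be $K$-Lipschitz with $K\ge1$, and let $0<b\le1/(2K)$. If $|F(x_t)|\ge b\prod_{i<t}|x_t-x_i|^2$ for all $t\le n$, then $|F(x_t)|\ge b^{3^t-1}$ for all $t\le n$.*

*Proof.* Use induction on $t$. If $|x_t-x_i|\le b^{3^i}$ for some $i<t$, then $|F(x_t)|\ge b^{3^i-1}(1-Kb)\ge b^{3^i}$. Otherwise, $|F(x_t)|\ge b^{1+2\sum_{i<t}3^i}=b^{3^t-2}$. ∎

### E Proof of Lemma 5.5

Write $\epsilon=\epsilon_j$ and $n=n_j$. All limits are taken as $j\to\infty$. Take $\psi$ and $a$ from Lem. 5.4, with $2\epsilon\|\psi\|_{\mathcal H}\le\kappa/2$. Note that $a\to0$.

**Plateaus.** Here $n=o(N^d)$, and $Q$ contains at least $cN^d$ disjoint cubes of side $6a$. One of them, with centre $z$, is visited in the first $n$ steps on $f$ with probability $o(1)$. Put $f'=f-2\epsilon\psi(\cdot-z)$. When that cube is not visited, the runs on $f$ and $f'$ coincide, and the regret on $f'$ is at least $2\epsilon$. Take $Q'=z+(-a,a)^d$.

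**Valleys.** Here $N\le\log L$, which excludes (F), so (G) holds. Also $n=o(N^{d-1}\log L)$, so $n\le(\log L)^d$ for large $j$. Let $\Lambda$ denote any quantity bounded by $\exp((\log L)^C)$, and put
$$\delta=\exp(-L^{1/4}),\qquad \rho=\exp(-4\sqrt L).$$

*Step 1: a random valley.* By Lem. 5.4, there is a fixed bump $\chi$, compactly supported in $Q$, with $\|x^\gamma\chi\|_{\mathcal H}\le C\gamma!$. We place it so that it equals $1$ on a cube $Q_0$ around a regular zero of $F$. After shrinking $Q_0$, one partial derivative of $F$ is bounded away from zero on $Q_0$.

The zero set of $F$ is locally a graph. It therefore contains at least $cN^{d-1}$ points $z_i$, in a fixed compact subset of $Q_0$, at mutual $\ell_\infty$ distance at least $10a$. Let $\psi_i=\psi(\cdot-z_i)$. For independent Gaussian polynomials $u,v$ of degree $2n$, define
$$\tilde F=F+\delta v,\qquad \tilde U=U+\delta u,\qquad \tilde f=f+\chi(\tilde F^2\tilde U-F^2U),\qquad f_i=\tilde f-2\epsilon\psi_i .$$

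Let $E$ be the event that all coefficients of $u$ and $v$ have modulus at most $L$. Then $\Pr(E)\to1$. On $E$, the quantities $\|\delta u\|_{C^n}$, $\|\delta v\|_{C^n}$ and $\|\tilde f-f\|_{\mathcal H}$ are at most $\delta\Lambda\le\delta^{1/2}$. Hence, on $E$ and for large $j$:

- $\|f_i-f\|_{\mathcal H}\le\kappa$, and $\tilde U\ge c$ on the support of $\chi$.
- $\tilde f\ge f^*$, because $\tilde f-f^*=(1-\chi)F^2U+\chi\tilde F^2\tilde U$ on $Q$.
- $\tilde F$ has a regular zero within distance $C\delta^{1/2}<a$ of $z_i$.

It follows that $f_i^*=f^*-2\epsilon$. A small cube $Q'$ around that zero is a valley of $f_i$ on which $f_i\le f_i^*+\epsilon$.

Let $W_i=\{x\in\operatorname{supp}\psi_i:|\tilde F(x)|<\rho\}$. Since $c\rho^2\ge2\epsilon$, on $E$ we have $f_i\ge f^*$ outside $W_i$. Choose $i$ uniformly and independently of everything else. It suffices to show that the first $n$ queries on $f_i$ avoid $W_i$ with probability $1-o(1)$. Fubini's theorem then gives a realization of $(u,v,i)$ in $E$ for which $f'=f_i$ has all the required properties.

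*Step 2: the run on $\tilde f$ avoids $W_i$.* Condition on $u$ and the seed. The queries are then chosen from values of $v$. Apply Lem. D.1(1) with $P=\prod_{l<t}|x-x_l|^2$, for which $|P|_1\le(4d)^n$, and with $\eta=\delta$. With probability at least $1-n\delta$,
$$|\tilde F(x_t)|\ge\delta^2(4d)^{-n}\prod_{l<t}|x_t-x_l|^2\qquad\text{for all }t\le n. \tag{4}$$
Assume (4) and $E$. Link two queries when their distance is at most $a/n$, and call the connected components clusters. Each cluster has diameter at most $a$, so it meets the support of at most one $\psi_i$.

In (4), the queries outside the cluster of $x_t$ contribute a factor of at least $(a/n)^{2n}\ge1/\Lambda$. So Lem. D.2 applies to each cluster separately, with $b=\delta^4$. On a cluster with at most $\frac14\log_3L$ queries, it gives $|\tilde F|\ge\delta^{4L^{1/4}}=\rho$.

There are only $O(n/\log L)=o(N^{d-1})$ larger clusters. Since $i$ is independent of this run, the run avoids $W_i$ with probability $1-o(1)$.

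*Step 3: the factor $\tilde U$ conceals the dip.* Fix a function $\tau$ with $\tau(y)=y^{-2}$ for $|y|\ge1$ and $|\tau^{(q)}|\le C^{q+1}(q!)^2$ on $\mathbb R$. One obtains it by multiplying $y^{-2}$ by a Gevrey cutoff. Put
$$\sigma=-2\epsilon\,\delta^{-1}\rho^{-2}\,\psi_i\,\tau(\tilde F/\rho).$$
Replacing $u$ by $u+\sigma$ in the definition of $\tilde f$ gives a function that equals $f_i$ outside $W_i$.

If the coefficients of $v$ are bounded by $L$, then $\|\tilde F\|_{C^n}\le C$. The Leibniz and Faà di Bruno formulas, together with Lem. 5.4, give
$$\|\sigma\|_{C^n}\le\epsilon\,\Lambda\,\delta^{-1}\rho^{-n-2}e^{Cn\sqrt L}\le\exp\big(-L+L^{1/2+o(1)}\big)\to0 .$$
Condition on $v$, $i$ and the seed, and apply Lem. D.1(2) to $u$. By Step 2, the run on the modified function also avoids $W_i$ with probability $1-o(1)$. Whenever it does, it coincides with the run on $f_i$. ∎

### F Proof of Lemma 5.6

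Let $z$ be the centre of $\mathcal X$, and let $v_n$ be independent Gaussian polynomials of degree $2n$. Define
$$f=-\frac{R\,k(\cdot,z)}{2\sqrt{k(z,z)}}+\kappa\sum_{n\ge1}e^{-n^2}\phi_nv_n .$$
By (2), the series converges in $\mathcal H$ almost surely, and the second term has expected norm $O(\kappa)$. Since $k$ has a spectral density, $\sup_{x\notin\mathcal X}k(x,z)<k(z,z)$. So for small $\kappa$ there is an event $E$ of positive probability on which $f\in S$ and $f^*=\inf_{\mathbb R^d}f$.

As $h=\infty$ excludes (F), the second derivatives of $f$ are bounded on $\mathbb R^d$. On $E$ we therefore have
$$|\partial_1f(x)|^2\le C\,(f(x)-f^*). \tag{5}$$

Fix $t$, and condition on the seed and on all $v_n$ with $n\ne t$. Apply Lem. D.1(1) to $v_t$, with
$$P=(x^{(1)}-x_t^{(1)})\prod_{i<t}|x-x_i|^2,\qquad \ell(v)=\kappa e^{-t^2}\partial_1(\phi_tv)(x_t),\qquad \eta=\eta_0t^{-2}.$$
Here $|P|_1\le(4d)^t$ and $\ell(P)=\kappa e^{-t^2}\phi_t(x_t)\prod_{i<t}|x_t-x_i|^2$. Take a union bound over $t$ and let $\eta_0\to0$. Almost surely, there is a random $c>0$ such that
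$$|\partial_1f(x_t)|\ge ce^{-2t^2}\prod_{i<t}|x_t-x_i|^2\qquad\text{for all }t.$$

For large $n$, apply Lem. D.2 to $\partial_1f$ with $b=ce^{-2n^2}$. On $E$, (5) then gives $r_{(n)}\ge b^{2\cdot3^n}/C\ge\exp(-4^n)$. By Fubini's theorem, some realization $f$ in $E$ has this property for almost every seed. ∎

### G Proof of Theorem 5.2

Put $\alpha=\nu/d$. Then $1/p_{\rm det}=\min\{\alpha+\frac12,4\alpha\}$ and $1/p_{\rm ran}=4\alpha$. The norm of $\mathcal H$ is equivalent to that of the Sobolev space $H^{\nu+d/2}$.

**Lower bounds.** Fix a smooth bump $0\le\psi\le1$, supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. Rescale it to $K$ disjoint cubes, each of volume $a\le1$. The sum has norm at most $C\sqrt K\,a^{-\alpha}$, by scaling for integer Sobolev orders and interpolation.

In both constructions below, we start from $0$ with plateau $\mathcal X$. Stage $j$ splits the current plateau, of volume $V_{j-1}$, into $K_j$ equal cubes. It subtracts bumps of height $\epsilon_j$ on some of them, and the flat parts of these bumps form the next plateau.

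*Any algorithm.* Let $n_j=2^{2^j}$ and $j^2n_j\le K_j\le2^dj^2n_j$. On the current function, some cube has its interior visited in the first $n_j$ steps with probability at most $j^{-2}$. Use only this cube, with $\epsilon_j=c2^{-j}(V_{j-1}/K_j)^\alpha$. Then
$$V_j=n_j^{-2+o(1)},\qquad \epsilon_j=n_{j-1}^{-4\alpha+o(1)}.$$

*Deterministic algorithms.* Let $n_j=2^{j^2}$, starting from a large $j$. Use dyadic cubes, with $2n_j\le K_j\le2^{d+1}n_j$. On the current function, at least half of them have no query in their interior during the first $n_j$ steps. Use all such cubes, with $\epsilon_j=c2^{-j}K_j^{-1/2}(V_{j-1}/K_j)^\alpha$. Then
$$V_j\ge2^{-d-1}V_{j-1},\qquad \epsilon_j=n_{j-1}^{-\alpha-1/2+o(1)}.$$

In both cases the limit $f$ lies in $S$ for small $c$. All changes from stage $j$ onward occur inside the cubes used at stage $j$. Hence $r_{(n_j)}\ge\epsilon_j$ for all large $j$, almost surely in the first case by the Borel–Cantelli lemma. For $n_{j-1}\le t\le n_j$ this gives $r_{(t)}\ge t^{-4\alpha-o(1)}$ and $r_{(t)}\ge t^{-\alpha-1/2-o(1)}$, respectively. Both lower bounds follow.

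**The algorithms.** A dyadic cube $Q$ of level $j$ has volume $a_j=2^{-jd}$. To *probe* $Q$, interpolate $f$ on a rescaled copy of a fixed tensor grid that reproduces polynomials of degree $\lceil\nu+d/2\rceil$. Then evaluate $f$ at a minimizer of the interpolant over $Q$, and call this value $f^*+y_Q$.

Put $e_Q=f^*+y_Q-\min_Qf\ge0$. It is at most twice the uniform interpolation error. The Bramble–Hilbert lemma, including its fractional form [23], and Sobolev embedding give $e_Q\le Ca_j^\alpha|f|_{H^{\nu+d/2}(Q)}$. Summing the squared seminorms,
$$\sum_{Q\text{ of level }j}e_Q^2\le C_0^2\,a_j^{2\alpha}. \tag{6}$$

The deterministic algorithm runs rounds $W=2,4,8,\dots$. Round $W$ starts by probing and keeping $\mathcal X$. At each level up to $J=\lceil\log^2W\rceil$, it probes the children of the kept cubes. It keeps the $W$ with the smallest values, or all of them if there are fewer, and drops the rest.

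The randomized algorithm adds probes to each round. For all levels $i<j\le J$ and all powers of two $K\le W$, it probes $W$ independent uniform level-$j$ cubes inside the best $K$ kept cubes of level $i$ (inside all kept cubes if there are fewer).

In either case, the rounds up to $W$ cost $W^{1+o(1)}$ evaluations. Fix $\beta>\alpha$, and say that round $W$ *succeeds* if it probes a cube with $y_Q\le2W^{-\beta}$. Infinitely many successes imply $p(f)\le1/\beta$.

**Deterministic upper bound.** Let $\alpha<\beta<\min\{\alpha+\frac12,4\alpha\}$, and suppose that all large rounds fail. Let $V(\eta)$ be the volume of the union of all dyadic cubes with $y_Q\le\eta$. Call $\lambda\ge0$ *valid* if $V(\eta)=O(\eta^\lambda)$. The value $0$ is valid. No $\lambda>1/\alpha$ is valid, since a level-$j$ cube containing a minimizer has $y_Q\le C_0a_j^\alpha$. We show that any valid $\lambda<1/\alpha$ can be increased by a fixed amount, which is a contradiction.

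Let $W$ be large and $\eta=W^{-\beta}$. A cube with $y_Q\le\eta$ is not probed in round $W$. If its level exceeds $J$, its level-$J$ ancestor has $y_Q\le2\eta$ by (6), and is not probed either. So each such cube lies in a dropped cube on which $\min f\le f^*+\eta$. Call such dropped cubes *missed*.

Suppose that a level with cube volume $a$ has $K\ge1$ missed cubes. Let $y>2\eta$ be the least of their values $y_Q$. Each of them has $e_Q\ge y/2$, and the $W$ kept cubes have $y_Q\le y$. Hence
$$Ky^2\le Ca^{2\alpha},\qquad Wa\le V(y)\le\min\{1,Cy^\lambda\}.$$
These inequalities give $K\le CW^\vartheta$ with $\vartheta=2(\beta-\alpha)<1$. They also give $a^{1-\alpha\lambda}K^{\lambda/2}\le C/W$. Therefore
$$(Ka)^{1-\alpha\lambda}\le CW^{-q(\lambda)},\qquad q(\lambda)=1-\vartheta\big(1-\lambda(\alpha+\tfrac12)\big)_+ .$$

We claim that $q(\lambda)>\beta\lambda(1-\alpha\lambda)$ on $[0,1/\alpha]$. If $\lambda(\alpha+\frac12)\ge1$, this follows from $\beta<4\alpha$. Otherwise, $q(\lambda)>\lambda(\alpha+\frac12)\ge\beta\lambda$. By continuity, the difference is at least some $D_0>0$.

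Thus $Ka\le C\eta^{\lambda+D_0/\beta}$. Summing over the $J$ levels and using the monotonicity of $V$ shows that $\lambda+D_0/(2\beta)$ is valid, as required.

**Randomized upper bound.** Let $b=\beta/\alpha\in(1,4)$. The rounds are independent, so it suffices to show that infinitely many succeed with probability at least $1/2$. Suppose not.

Call a level-$j$ cube *live* if $y_Q\le Aa_j^\alpha$, where $A=C_0/(1-2^{-\nu})$. By (6), cubes containing a minimizer are live, and so is the parent of any live cube. The total volume $v_j$ of the live level-$j$ cubes is therefore nonincreasing and at least $a_j$. Now call $\lambda\ge0$ valid if $v_j=O(a_j^\lambda)$. The value $0$ is valid, and no $\lambda>1$ is.

Let $\lambda<1$ be valid and $W$ large. There is a level $i$ with $a_i\asymp W^{-1/(1-\lambda)}$ such that each level up to $i$ has at most $W$ live cubes. Live cubes rank ahead of all others, so all of these are kept.

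Let $j$ be the first level with $Aa_j^\alpha\le W^{-\beta}$. Then $a_j\asymp W^{-b}$ and $j\le J$. Probing a live cube of level $j$ is a success, so $i<j$. For a suitable power of two $K$, each random probe from level $i$ to level $j$ finds a live cube with probability at least $v_j/(2v_i)$. This probability must be less than $1/W$. Hence
$$v_j\le2v_i/W\le CW^{-1/(1-\lambda)}\le Ca_j^{1/(b(1-\lambda))}.$$

As $W$ doubles, the levels $j$ have bounded gaps. So $1/(b(1-\lambda))$ is valid. It exceeds $\lambda$ by at least $(1-b/4)/b>0$, which again gives a contradiction.

Letting $\beta$ increase to $1/p_{\rm det}$, respectively $1/p_{\rm ran}$, along a sequence completes the proof. ∎
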